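\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ev}{\mathrm{ev}}

\title{Enumerating a Cover is Nearly Optimal for Properly Learning\\
Sums of Integer Random Variables, in Both Support and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-SIIRV of order $n$ is a sum of $n$ independent random variables supported on $\{0,\dots,k-1\}$. It can be learned to total variation distance $\eps$ in time $\poly(k/\eps)$. If the hypothesis must itself be a $k$-SIIRV of order $n$, the standard method enumerates an $\eps$-cover and takes time $\poly(n)\cdot2^{O(kL^2)}$, where $L=\log(1/\eps)$. For $k=2$, Diakonikolas, Kane and Stewart avoided this enumeration by showing that $O(L)$ distinct summands suffice, and they asked for faster proper algorithms for larger $k$.

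We show that, once $k$ exceeds a large absolute constant and $L\ge\log^5k$, the exponent $kL^2$ is optimal up to logarithmic factors, in both parameters at once. Under the randomized Exponential Time Hypothesis, proper learning requires time
\[
2^{\Omega\left(kL^2/(\log k\,\log^4(kL))\right)}.
\]
The bound holds for any number of samples, and even if the learner is given the exact probability mass function. In the same range we prove, unconditionally, that an $\eps$-approximation of order $n$ may need $\Omega(kL^2/(\log k\,\log^2(kL)))$ distinct summands, whereas $O(k\log^2(n/\eps))$ always suffice.

Both lower bounds come from a structural theorem. We construct sums whose law reveals nothing about how certain factors are grouped into summands, although every approximate decomposition must group them in a way that satisfies prescribed linear equations.
\end{abstract}

\section{Introduction}

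A sum of independent integer random variables, or $k$-SIIRV, is obtained by adding independent, not necessarily identical, variables with values in $\{0,\dots,k-1\}$. The case $k=2$ is the family of Poisson binomial distributions (PBDs). The sample complexity and the covering numbers of these families are well understood~\cite{DDS12,DDOST13,DP15,DKS16a}.

This paper is about the cost of finding the summands. Given a $k$-SIIRV, how long does it take to find independent variables on $\{0,\dots,k-1\}$ whose sum has approximately the same law?

\medskip
\noindent{\bf Distribution Learning.}
A learner for a family $\mathcal C$ receives independent samples from an unknown member of $\mathcal C$. With probability at least $9/10$ it must return a distribution within total variation distance $\eps$ of that member. The learner is \emph{proper} if it returns a member of $\mathcal C$, described by its parameters. Properness costs essentially nothing in samples, so the issue is computational.

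\medskip
\noindent{\bf Discussion.}
There is a non-proper learner for $k$-SIIRVs that runs in time $\poly(k/\eps)$~\cite{DDOST13,DKS16a}. The generic proper learner runs a tournament over an $\eps$-cover, and covers have size $(1/\eps)^{\Theta(k\log(1/\eps))}$, apart from the dependence on $n$~\cite{DKS16a}.

A large cover does not by itself make a problem hard. Diakonikolas, Kane and Stewart~\cite{DKS16b} proved that every PBD is $\eps$-close to one with $O(\log(1/\eps))$ distinct parameters. This gave them a proper learner for PBDs with running time $(1/\eps)^{O(\log\log(1/\eps))}$, far below the cover size. They proposed extending the approach to $k$-SIIRVs, and more broadly asked when enumeration over a cover can be avoided. We show that for $k$-SIIRVs with $k$ large, essentially nothing can be saved.

\subsection{Preliminaries.}
Logarithms of numbers are to base $2$, $[m]=\{1,\dots,m\}$, and $L=\log(1/\eps)$. We identify a distribution on the nonnegative integers with its generating polynomial. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$, so that $\dtv(f,g)=\frac12\|f-g\|_1$. The coefficient of a monomial $\mu$ in $f$ is $[\mu]f$.

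\smallskip
\noindent{\bf SIIRVs.}
A \emph{$k$-IRV} is a polynomial $q$ of degree less than $k$ with nonnegative coefficients and $q(1)=1$. The class $\cS_{n,k}$ of \emph{$k$-SIIRVs of order $n$} consists of the products of $n$ such polynomials, which we call the summands. A proper learner for $\cS_{n,k}$ is given $n,k,\eps$. It outputs $n$ summands with rational coefficients, possibly listed with multiplicities.

\smallskip
\noindent{\bf Complexity Assumption.}
We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma~\cite{IP01,IPZ01}: for some $c>0$, no algorithm decides 3-SAT with $m$ clauses in time $O(2^{cm})$. The \emph{randomized} ETH makes the same assertion for bounded-error algorithms.

\subsection{Our Results and Comparison to Prior Work.}
The upper bound we compare against is the following theorem of~\cite{DKS16a}: for $\eps\le1/k$, the class $\cS_{n,k}$ has a proper $\eps$-cover of size
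\begin{equation}\label{eq:cover}
n\cdot2^{O(kL^2)},
\end{equation}
constructible in time polynomial in this bound. Hypothesis selection~\cite{DL01} then gives a proper learner with running time $\poly(n)\cdot2^{O(kL^2)}$.

Our lower bound holds however $k$ and $\eps$ are traded against each other, within the following range. Let $k_0$ be a sufficiently large absolute constant. Call an integer function $k=k(L)$ \emph{admissible} if it is nondecreasing, is computable in time $\poly(k,L)$, and for all large integers $L$ satisfies
\[
k_0\le k(L)\le2^{L^{1/5}}\qquad\text{and}\qquad k(L+1)\le2k(L).
\]
Every constant $k\ge k_0$ is admissible. Put
\[
s(k,L)=\frac{kL^2}{\log k\,\log^4(kL)}.
\]

\begin{theorem}[Proper Learning of SIIRVs]\label{thm:learn}
Assume the randomized ETH. There is $c>0$ such that, for every admissible $k=k(L)$, no algorithm properly learns $\cS_{n,k}$ to accuracy $\eps=2^{-L}$ in time $\poly(n)\cdot2^{c\,s(k,L)}$ for all $n$ and all large $L$. This remains true if the algorithm is also given the exact probability mass function of the target.
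\end{theorem}

Thus, in this range, the exponent is determined up to a factor of $\log^5(kL)$. At one end, for fixed $k\ge k_0$, the time needed is $(1/\eps)^{\Omega(L/\log^4L)}$. This rules out an extension of the almost polynomial algorithm of~\cite{DKS16b} to all fixed $k$. At the other end, for $L=\log^5k$, the time needed is $2^{\Omega(k)}$, while non-proper learning takes time quasi-polynomial in $k$. The theorem says more than these two statements together, since it shows that the two exponents \emph{multiply}.

The same bound applies to recognizing the class, which is the computational step in testing membership in $\cS_{n,k}$ from samples~\cite{CDS17}.

\begin{theorem}[Recognizing SIIRVs]\label{thm:decide}
Assume ETH. There is $c>0$ such that, for every admissible $k=k(L)$, no deterministic algorithm solves the following problem in time $2^{c\,s(k,L)}$ times a polynomial in $n$ and the input length. Given $n$, $L$ and an explicit rational distribution $F$, distinguish between $F\in\cS_{n,k}$ and $\dtv(F,\cS_{n,k})>2^{-L}$.
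\end{theorem}

We also find what replaces the structural theorem of~\cite{DKS16b}. No complexity assumption is needed here.

\begin{theorem}[Many Distinct Summands Are Needed]\label{thm:distinct}
Let $k\ge k_0$ and $L\ge\log^5k$.
\begin{enumerate}
\item[(i)] There are $n\le kL^2$ and $F\in\cS_{n,k}$ such that any $n$ $k$-IRVs whose product is $\eps$-close to $F$ include $\Omega\big(kL^2/(\log k\,\log^2(kL))\big)$ distinct ones.
\item[(ii)] For every $n$, each member of $\cS_{n,k}$ is $\eps$-close to a member with $O(k\log^2(n/\eps))$ distinct summands.
\end{enumerate}
\end{theorem}

The constant $k_0$ produced by our proof is very large, and we prove no lower bound for small $k$. The lower bounds also use that the hypothesis has order $n$, as the definition of proper learning requires.

\subsection{Techniques.}
We want to encode about $kL^2$ bits of a satisfiability problem. The learner may see the target exactly, so the target must not depend on the satisfying assignment. We therefore give away a factorization of the generating polynomial. Some of the factors have negative coefficients, and the assignment is hidden in the way that factors are grouped into summands with nonnegative coefficients.

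Let $D\approx L$ and $K\approx k$, up to logarithmic factors. Each of our summands is very close to a product of $17$ binomials $1+vz^{\pi}$, where $\pi$ is one of $17K$ primes. For each prime, the logarithm of the generating polynomial determines $O(D)$ moments of the associated numbers $v$, each to about $D$ digits. It does not show which numbers share a summand. These moments can confine a parameter to $D$ values. If two such parameters $a,b$ are tied to a third by the equation $u=a+\theta b$, with $\theta$ exponentially small, then the moments of $u$ determine the whole joint histogram of $(a,b)$. With $K$ primes we can prescribe tables with $KD^2$ entries, and five tables suffice to express 3-SAT.

The main task is to impose such equations on every summand of an \emph{arbitrary} approximate decomposition. We multiply each summand by a \emph{marker}, a factor with negative coefficients. The product is nonnegative when the equations hold, and has a negative coefficient when they fail. Sums of squares, read from a constant number of coefficients of the logarithm, show that each summand must contain a marker and must have the intended product form.

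The sum-of-squares argument loses a square root for each coefficient, so we can afford it only for polynomials of constant size. To obtain a nearly linear dependence on $k$, we group the $k$ exponents into a constant number of \emph{grades}. We run the argument on three exponential tilts of the grouped polynomial. Convexity in the tilt then shows that each relevant grade is concentrated on a single exponent.

\subsection{Related Work.}
Reading power sums from the logarithm of a generating function is the basis of the upper bounds in~\cite{DKS16a,DKS16b}, and we use the same device for a lower bound. Bausch and Cubitt~\cite{BC16} proved NP-hardness of deciding whether a finitely supported distribution is a sum of independent variables. There the support of the summands grows with the input.

Liu~\cite{Liu26} and Cheng~\cite{Che26} recently gave conditional lower bounds for Nash equilibria in anonymous games, another problem whose algorithms enumerate covers. Their reductions use interpolation in several variables to distinguish the summands of a multivariate sum.

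Our intermediate problem is a relative of the problem of finding a three-way table with given two-way margins~\cite{IJ94}. Lower bounds under ETH that are exponential in the number of entries of a dense instance appear in~\cite{KS18}. Routing a formula through a fixed network is a standard technique~\cite{Ben65,PS94}. The proof of Theorem~\ref{thm:distinct}(ii) adapts the exchange argument of Eisenbrand and Shmonin~\cite{ES06}.

\subsection{Organization.}
Section~\ref{sec:structure} proves the structural theorem, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:concl} lists open problems. The appendix contains the omitted proofs.

\section{Main Structural Result}\label{sec:structure}

An instance of \textsc{Pairing} with ranges $(N,D)$ and size $n\le ND$ consists of seven multisets, each of cardinality $n$:
\begin{itemize}
\item $\cA$, with elements in $[N]^5$, at most $N$ of them distinct;
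\item $\cB$, with elements in $[D]^5$, at most $D$ of them distinct;
\item tables $T_1,\dots,T_5$, with elements in $[N]\times[D]$.
\end{itemize}
A \emph{solution} is an ordering $a^1,\dots,a^n$ of $\cA$ and an ordering $b^1,\dots,b^n$ of $\cB$ such that, for each $s\in[5]$, the multiset $\{(a^i_s,b^i_s):i\in[n]\}$ equals $T_s$.

\begin{theorem}\label{thm:embed}
There are absolute constants $k_0,C,c_0>0$ with the following property. Let $k\ge k_0$, $K=\lfloor c_0k/\log k\rfloor$, $D\ge2$ and $N=KD$. From an instance of \textsc{Pairing} with ranges $(N,D)$ and size $n$, one can compute in time $\poly(k,D)$ a polynomial $F$ with rational coefficients and $F(1)=1$ such that:
\begin{enumerate}
\item[(i)] If the instance has a solution, then $F\in\cS_{n,k}$.
\item[(ii)] Let $\eps\le(kD)^{-CD}$. If $q_1,\dots,q_n$ are $k$-IRVs with $\|\prod_iq_i-F\|_1\le2\eps$, then the instance has a solution in which $(a^i,b^i)$ is a function of $q_i$.
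\end{enumerate}
\end{theorem}

Throughout the proof we set
\[
\Delta=(kD)^D,\qquad\eta=(kD)^{-8},\qquad\rho=(kD)^{-3},
\]
\[
\theta=\Delta^{-C_1},\qquad\zeta=\Delta^{-C_2},\qquad M=C_3D,\qquad\nu=\Delta^{-C_4},\qquad\eps\le\nu^{C_5}.
\]
The integers $C_1,\dots,C_5$ are absolute constants, each large in terms of the preceding ones, and $C=C_4C_5$. The constant $k_0$ is chosen last.

\subsection{From Tables to Moments.}
Let $\gamma(\beta)=\beta+(8n)^{-\beta}$ for $\beta\in[D]$. To a pair $(a,b)$ we associate the point $u(a,b)\in\R^\ell$, where $\ell=17$, with coordinates
\[
a_s,\qquad\gamma(b_s),\qquad-\big(a_s+\theta\gamma(b_s)\big)\qquad(s\in[5]),
\]
\[
-\sum_{s=1}^5(4N)^{s-1}a_s,\qquad-\sum_{s=1}^5(4D)^{s-1}\gamma(b_s).
\]
We call the third kind \emph{table coordinates} and the last two \emph{codes}. The codes of two distinct vectors differ by at least $1/3$. Every coordinate has absolute value at most $(kD)^5$.

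The definitions of the table coordinates and the codes give seven \emph{relations}
\begin{equation}\label{eq:rel}
\sum_j\lambda_ju_j=0.
\end{equation}
We chose the signs so that every $\lambda_j$ is nonnegative. The nonzero ones lie in $[\theta,(kD)^5]$, and every coordinate occurs in some relation.

We also give each coordinate $j$ a \emph{channel} $c_j(a)\in[K]$. For the coordinate $a_s$ and for the $s$-th table coordinate, the channel is $\lceil a_s/D\rceil$. For the code of $a$, split the distinct elements of $\cA$ into $K$ groups of size at most $D$, and use the index of the group of $a$. The six coordinates that depend only on $b$ have channel $1$.

Let $U_{j,c}$ be the multiset of values that coordinate $j$ takes in channel $c$. It is computed from $\cA$, from $\cB$ or from one table, so it is defined whether or not a solution exists.

\begin{lemma}\label{lem:moments}
For $i\in[n]$ and $j\in[\ell]$, let $u_{ij}\in\R$ and $c_{ij}\in[K]$. Suppose that each $(u_{ij})_j$ satisfies the relations to within $\zeta$, and that
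\begin{equation}\label{eq:mom}
\Big|\sum_{i:\,c_{ij}=c}u_{ij}^{\,l}-\sum_{u\in U_{j,c}}u^l\Big|\le\zeta\qquad\text{for all }j,c\text{ and }0\le l\le2D.
\end{equation}
Then rounding the coordinates of the first two kinds to the nearest integers gives a solution.
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $C_1$ or $C_2$. Each test polynomial below has degree at most $2D$ and coefficients of size $\Delta^{O(1)}$. By~(\ref{eq:mom}), its sums over the given values and over $U_{j,c}$ differ by at most $\Delta^{O(1)}\zeta$.

Suppose that $j$ is not a table coordinate. Then $U_{j,c}$ has at most $D$ distinct values, at least $1/3$ apart. Let $\omega$ be the monic polynomial with these roots. Testing with $\omega^2$ shows that each $u_{ij}$ with $c_{ij}=c$ is within $\zeta'=\Delta^{O(1)}\sqrt\zeta$ of a root. Testing with the Lagrange polynomials of the roots shows that the multiplicities, which are integers, are those of $U_{j,c}$.

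Rounding therefore gives vectors $a^i\in[N]^5$ and $b^i\in[D]^5$. By the relations for the codes, and since distinct codes are separated, these vectors are orderings of $\cA$ and $\cB$.

Now let $j$ be the $s$-th table coordinate. By its relation, $-u_{ij}$ is within $3\zeta'$ of $a^i_s+\theta\gamma(b^i_s)$. Fix a channel $c$, let $I=\{\alpha\in[N]:\lceil\alpha/D\rceil=c\}$, and apply test polynomials to the negated values. The polynomial $\prod_{\alpha\in I}(x-\alpha)^2$ has sum at most $\Delta^{O(1)}\theta^2$ over $-U_{j,c}$. A single index with $c_{ij}=c$ and $a^i_s\notin I$ would contribute at least $4^{-D}$. So there is no such index.

For $\alpha\in I$, let $m_{\alpha\beta}$ be the number of $i$ with $c_{ij}=c$ and $(a_s^i,b_s^i)=(\alpha,\beta)$, minus the multiplicity of $(\alpha,\beta)$ in $T_s$. Then $\sum|m_{\alpha\beta}|\le2n$. The polynomial
\[
(x-\alpha)\prod_{\alpha'\in I\setminus\{\alpha\}}\Big(\frac{x-\alpha'}{\alpha-\alpha'}\Big)^2
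\]
vanishes on $I$. Its derivative is $1$ at $\alpha$ and $0$ on the rest of $I$. Testing with it and applying Taylor's theorem gives
\[
\theta\,\Big|\sum_\beta m_{\alpha\beta}\gamma(\beta)\Big|\le\Delta^{O(1)}\big(\theta^2+\sqrt\zeta\big).
\]
For suitable $C_1$ and $C_2$, the sum on the left is smaller than $(8n)^{-D}$ in absolute value. It is an integer multiple of $(8n)^{-D}$, so it is zero.

The number $\sum_\beta m_{\alpha\beta}(8n)^{-\beta}$ is then an integer of absolute value at most $1/4$, so it too is zero. Its first nonzero term, if there were one, would exceed the sum of the others in absolute value. Hence every $m_{\alpha\beta}$ vanishes, and the $s$-th table is $T_s$.
\end{proof}

\subsection{The Construction.}
\noindent{\bf Blocks.}
Fix positive integers $e_j<e_j'$, for $j\in[\ell]$, with the following property:
\begin{itemize}
\item[(E1)] Under the substitution $y_j=w^{e_j}$, $y_j'=w^{e_j'}$, a monomial of degree at most $4\ell$ in $y,y'$ has an image shared by no other monomial.
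\end{itemize}
The numbers $(4\ell+1)^{2\ell+1}+(4\ell+1)^i$, $i\in[2\ell]$, will do. With further variables $\tau_1,\dots,\tau_\ell$, define
\[
\phi_j(v)=1+v\,\tau_jw^{e_j}+\nu v^2\tau_j^2w^{e_j'},\qquad\Pi_v=\prod_{j=1}^\ell\phi_j(v_j).
\]
We call the $\phi_j(v)$ \emph{blocks}. Let $d=\sum_je_j'$. The $3^\ell$ monomials of $\Pi_v$ have distinct $w$-degrees, which form a set $S\subseteq\{0,\dots,d\}$. For $r\in S$, let $\mu_r$ be the monomial in $\tau,w$ of $w$-degree $r$ among them. For the other $r\in\{0,\dots,d\}$, let $\mu_r=w^r$.

Consider a polynomial $P=\sum_{r=0}^dP_r\mu_r$ with $P_0=1$. Our \emph{tests} are the conditions
\begin{equation}\label{eq:tests}
\sum_{r\notin S}P_r\le0,\qquad|P_{e_j}-1|\le\rho\ \text{ for all }j,\qquad\sum_j\lambda_j(P_{e_j}-1)=0\ \text{ for each relation}.
\end{equation}
After division by $(kD)^{O(1)}$, they become $J=2\ell+15$ inequalities $\sum_rg^{(\iota)}_rP_r\ge0$, $\iota\in[J]$, with $|g_r^{(\iota)}|\le1$.

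The next lemma turns these inequalities into nonnegativity of coefficients. Let
\[
V=\sum_{r=0}^d\bigg(\sum_{s\in S,\,s>r}\frac{\mu_s}{\mu_r}+\sum_{s\in S,\,s<r}\frac{\mu_s}{\mu_r\mu_d}\bigg),\qquad
G_\iota=\sum_{r=0}^d\frac{g_r^{(\iota)}}{\mu_r}+(16/\nu)^\ell\,V,
\]
\[
G(\tau,w)=\sigma\,(\tau_1\cdots\tau_\ell)^4\sum_{\iota=1}^Jw^{r_\iota}G_\iota,\qquad r_\iota=2d+(4d+1)(\iota-1).
\]
Here $\sigma=\Theta(\nu^\ell)$ is the positive number for which $\|G\|_1=1$. Then $G$ is a polynomial of degree at most $6$ in each $\tau_j$. Its $w$-degree is $d_G=r_J+d$, and the leading coefficient of $G(\mathbf1,w)$ is $\Theta(1)$.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(i)] For every $P=\sum_{r=0}^dP_r\mu_r$, we have $[w^{r_\iota}](GP)=\sigma(\tau_1\cdots\tau_\ell)^4\sum_rg^{(\iota)}_rP_r$.
\item[(ii)] If $\Pi_v$ passes the tests, then $G\,\Pi_v$ has nonnegative coefficients as a polynomial in $\tau,w$.
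\end{enumerate}
\end{lemma}

\begin{proof}
The $w$-degrees in $V$ lie in $[1,d]\cup[-2d,-d-1]$, so $VP$ has no term of $w$-degree $0$. The $w$-degrees in $G_\iota P$ lie in $[-2d,2d]$, so different values of $\iota$ do not interfere. This proves (i).

For (ii), let $P=\Pi_v$. Then $0\le P_s\le4^\ell$, $P_0=1$ and $P_d\ge(\nu/4)^\ell$. The only terms of $G_\iota P$ that can be negative are $g^{(\iota)}_rP_s\mu_s/\mu_r$ with $s\in S$. Those with $s=r$ add up to a nonnegative constant, by the test. For $s\ne r$, consider the term of $(16/\nu)^\ell V$ indexed by $(r,s)$. Multiply it by $P_0$ if $s>r$, and by $P_d\mu_d$ if $s<r$. The result is $\mu_s/\mu_r$ with a coefficient of at least $4^\ell$, which compensates for the negative term.
\end{proof}

\noindent{\bf Markers.}
Introduce variables $x_0,\dots,x_{2\ell}$ and define the \emph{marker}
\[
\chi=1+\nu x_0G(\tau,w)+\nu\sum_{j=1}^\ell\big(x_j\tau_j+x_{\ell+j}\tau_j^2\big).
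\]
Let $d_0=d_G+d$, $H=12\ell$ and $W=(H+6)^{2\ell+1}$, and put
\[
E=100HW(d_0+1),\qquad k_1=E+W(d_0+1),\qquad\Gamma=(H+5)E,\qquad h=2E/W.
\]
All of these are absolute constants. Give $w$ the \emph{grade} $W$, and give $x_a$ the grade $E+(H+6)^a$. Grades add under multiplication, and they have the following properties.
\begin{itemize}
\item[(E2)] Distinct monomials in $x,w$ of grade at most $\Gamma$ have distinct grades. These monomials include all $x^\alpha w^r$ with $|\alpha|\le H$ and $r\le2h$.
\item[(E3)] The monomials of grade at most $k_1$ are the $w^r$ with $r\le k_1/W$ and the $x_aw^r$ with $r\le d_0$.
\end{itemize}
For (E2), note that grade at most $\Gamma$ implies $|\alpha|\le H+5$, so the grade modulo $W$ determines $\alpha$.

\medskip
\noindent{\bf Passing to One Variable.}
Let $X=\lfloor k/k_1\rfloor$ and $\delta=1/(16\ell\Gamma)$. Take $c_0$ small and $k_0$ large. Then $X\ge k_1$ and $\ell K\le X/2$. By the prime number theorem, each of the disjoint intervals $[We_jX,\,We_jX+\delta X]$ contains $K$ distinct primes
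\[
\pi_{j,c}=We_jX+o_{j,c},\qquad c\in[K].
\]
For a vector of channels $(c_1,\dots,c_\ell)$, substitute
\begin{equation}\label{eq:sub}
w=z^{WX},\qquad x_a=z^{(E+(H+6)^a)X},\qquad\tau_j=z^{o_{j,c_j}}.
\end{equation}
A monomial of grade $g$ in $\Pi_v\chi$ becomes $z^{gX+o}$, with an \emph{offset} $o$ between $0$ and $8\ell\delta X=X/(2\Gamma)$. The block $\phi_j(v)$ becomes $1+vz^{\pi_{j,c_j}}+O(\nu)$, and it depends on no channel other than $c_j$. The marker becomes $1+O(\nu)$. Both error terms are measured in $\|\cdot\|_1$.

Let $\Phi(z)$ be the product of the following $18n$ factors:
\begin{itemize}
\item for all $j,c$ and each $u\in U_{j,c}$, the block $\phi_j(1+\eta u)$ in channel $c$;
\item for each $a\in\cA$, the marker with channels $(c_j(a))_j$.
\end{itemize}
Choose a rational $\kappa$ of bit length $O(\log(kD))$ with $(kD)^{-4}\le\kappa^X\le(kD)^{-3}$. Define
\[
F(z)=\Phi(\kappa z)/\Phi(\kappa).
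\]
We use the submultiplicative norm $\|f\|_\kappa=\|f(\kappa z)\|_1$ on power series. Each factor of $\Phi$ is within $O((kD)^{-3})$ of $1$ in this norm, and $n\le(kD)^2$. Hence $\|\Phi-1\|_\kappa\le1/10$. In particular $F$ is well defined, and it can be computed in time $\poly(k,D)$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:embed}(i)}]
Given a solution, let $v^i=\mathbf1+\eta\,u(a^i,b^i)$. Let $p_i$ be the image of $\Pi_{v^i}\chi$ under~(\ref{eq:sub}), with the channels of $a^i$. Then $\prod_ip_i=\Phi$. Each $\Pi_{v^i}$ passes the tests, so $p_i$ has nonnegative coefficients by Lemma~\ref{lem:G}(ii). Its grades are less than $k_1$, so its degree is less than $k_1X\le k$. Thus $F$ is the product of the $k$-IRVs $p_i(\kappa z)/p_i(\kappa)$.
\end{proof}

\subsection{Every Approximate Decomposition Has the Intended Form.}
Let $q_1,\dots,q_n$ be as in Theorem~\ref{thm:embed}(ii). Since $F(0)\ge9/10$, every $q_i(0)$ is positive. Put $p_i(z)=q_i(z/\kappa)/q_i(0)$ and $\Psi=\prod_ip_i$. Then $\|\Psi-\Phi\|_\kappa=O(\eps)$.

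The $p_i$ have nonnegative coefficients and constant term $1$. So $\sum_i(p_i-1)\le\Psi-1$ coefficientwise, and $\sum_i\|p_i-1\|_\kappa\le1/5$. The power series logarithm is $2$-Lipschitz on the ball of radius $1/2$ around $1$. Therefore
\begin{equation}\label{eq:log}
\Big\|\sum_i\ln p_i-\ln\Phi\Big\|_\kappa=O(\eps).
\end{equation}
Let $v_{ij}$ be the sum of the coefficients of $p_i$ at the exponents $\pi_{j,1},\dots,\pi_{j,K}$. It is a function of $q_i$.

\begin{proposition}\label{prop:rigid}
There are channels $c_{ij}\in[K]$ such that, for every $i$,
\[
\Big\|p_i-\prod_j\big(1+v_{ij}z^{\pi_{j,c_{ij}}}\big)\Big\|_1=O(\nu).
\]
Moreover $|v_{ij}-1|\le2\rho$, and $|\sum_j\lambda_j(v_{ij}-1)|\le\nu$ for each relation.
\end{proposition}

Call a quantity \emph{moderate} if its absolute value is at most $\nu^{-O(1)}$, and \emph{negligible} if its absolute value is at most $\eps^{\Omega(1)}\nu^{-O(1)}$. The implied constants are absolute and do not depend on $C_5$. For example, $n$, $k$, $1/\theta$, $1/\sigma$ and $\kappa^{-(\Gamma+1)X}$ are moderate. We write $f\approx g$ if all coefficients of $f-g$ are negligible.

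The argument has a constant number of steps, and its estimates are uniform in $i$. By taking $C_5$ large, we can therefore make every negligible quantity smaller than any fixed power of $\nu$. We need two elementary lemmas, proved in Appendix~\ref{app:elem}. In both, the number of variables and the degrees are constant.

\begin{lemma}\label{lem:sos}
Let $Y_1,\dots,Y_n$ be real power series whose coefficients of degree at most $2m$ are moderate. If the coefficients of $\sum_iY_i^2$ of degree at most $2m$ are negligible, then so are the coefficients of each $Y_i$ of degree at most $m$.
\end{lemma}

\begin{lemma}\label{lem:conic}
Let $A,B,B'$ be multilinear real polynomials with moderate coefficients, such that $A(0)=1$ and $B^2\approx AB'$. Then $B\approx\beta A$ and $B'\approx\beta^2A$, where $\beta=B(0)$.
\end{lemma}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:rigid}}]
We twice delete negligible coefficients from the $p_i$. This preserves nonnegativity, and the left side of~(\ref{eq:log}) stays negligible.

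\medskip
\noindent\emph{Step 1: Grouping the exponents.}
If $m<k$ and $[z^m]\Phi=0$, then $\sum_i[z^m]p_i\le[z^m]\Psi$ is negligible. Delete all such coefficients. Now $\Phi$ and the $p_i$ are supported on the set
\[
\{gX+o:\ g,o\in\Z,\ g\ge0,\ 0\le o\le gX/(2\Gamma)\},
\]
which is closed under addition. An element of this set below $(\Gamma+1)X$ has a unique grade $g$ and offset $o$. For $t\in\{0,1,2\}$, define a linear map by
\[
\ev_t(z^{gX+o})=e^{to/X}Z^g\quad\text{for }g\le\Gamma,
\]
and send higher powers of $z$ to zero. On series with this support, $\ev_t$ is a ring homomorphism to $\R[Z]/(Z^{\Gamma+1})$. In particular it commutes with logarithms.

Every grade that occurs is the grade of a monomial in $x,w$. By (E2), we may regard the images under $\ev_t$ as truncated series in $x,w$. Since $k\le(k_1+1)X$, property (E3) gives
\[
\ev_t(p_i)=P_i^t(w)+\sum_{a=0}^{2\ell}x_aB^t_{ia}(w),\qquad\deg P_i^t\le k_1/W,\qquad\deg B_{ia}^t\le d_0.
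\]
Here the superscript $t$ is an index. The coefficients are nonnegative and moderate, and $P_i^t(0)=1$.

Let $R^t_i=(B^t_{ia}/P^t_i)_a$, a vector of power series in $w$. Let $\widehat R^t_i$ be the vector of coefficients of $x_0,\dots,x_{2\ell}$ in the image under $\ev_t$ of the $i$-th marker of $\Phi$. It has the form
\begin{equation}\label{eq:true}
\widehat R_i^t=\nu\big(G(\tau,w),\ \tau_1,\dots,\tau_\ell,\ \tau_1^2,\dots,\tau_\ell^2\big),\qquad\tau_j=e^{t\,o_{j,c_j}/X}.
\end{equation}
For $\alpha\ne0$, the coefficient of $x^\alpha$ in $\ln(P+\sum_ax_aB_a)$ is a nonzero constant times $\prod_a(B_a/P)^{\alpha_a}$. So~(\ref{eq:log}) and (E2) give, up to $w$-degree $2h$,
\begin{equation}\label{eq:ratios}
\sum_i(R_i^t)^\alpha\approx\sum_i(\widehat R_i^t)^\alpha\qquad(|\alpha|\le H).
\end{equation}
For $\alpha=0$ both sides equal $n$. Expanding a square and applying Lemma~\ref{lem:sos} yields the following principle.
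\begin{itemize}
\item[$(*)$] Let $Y(R,w)$ be a polynomial with moderate coefficients, of degree at most $6\ell$ in $R$ and of constant degree in $w$. If $Y(\widehat R^t_i,w)=0$ for all $i$, then each $Y(R_i^t,w)$ has negligible coefficients up to $w$-degree $h$.
\end{itemize}

\noindent\emph{Step 2: The support.}
Take $t=0$. Then $\tau=\mathbf1$ in~(\ref{eq:true}), so all the $\widehat R_i^0$ are equal. Apply $(*)$ to each entry of $R$ minus its common value, and multiply by $P_i^0$. Since $k_1/W+d_G\le h$, we obtain
\[
B^0_{i0}\approx\nu\,G(\mathbf1,w)P^0_i,\qquad B^0_{ia}\approx\nu P_i^0\quad(a\ge1).
\]
The degree of $B^0_{i0}$ is at most $d_G+d$. By downward induction on the degree, the coefficients of $P_i^0$ above degree $d$ are negligible. Also $B^0_{i0}$ has nonnegative coefficients. By Lemma~\ref{lem:G}(i), $P_i^0$ passes the tests up to negligible error.

By the first test, the coefficients of $P_i^0$ outside $S$ are negligible. The same then holds for $B_{ia}^0$ with $a\ge1$. Each of these coefficients is the total mass of one grade of $p_i$, and we delete those grades. For every $t$, the polynomials $P_i^t$ and $B_{ia}^t$, $a\ge1$, are now supported on $S$. By (E1), we may regard them as polynomials in $y,y'$ that are affine in each pair $(y_j,y_j')$.

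\medskip
\noindent\emph{Step 3: The product form.}
Fix $t$ and $j$. Write $P_i^t=A_i+y_jB_i+y_j'B_i'$, where $A_i,B_i,B_i'$ involve only the other pairs. Extracting coefficients with respect to $y_j,y_j'$ gives
\[
\Big(-2\,[y_j'^2]-2\nu\,[y_j^2y_j']-4\nu^2\,[y_j^4]\Big)\ln P_i^t=\Big(\frac{B_i'}{A_i}-\nu\frac{B_i^2}{A_i^2}\Big)^2.
\]
The same operator annihilates the logarithm of the image of every block of $\Phi$. Indeed, such an image either does not involve $y_j,y_j'$, or has the form $1+\beta y_j+\nu\beta^2y_j'$.

Apply the operator to the part of~(\ref{eq:log}) that is free of $x$. By (E1), the sum over $i$ of the squares above has negligible coefficients up to degree $4\ell-4$. Lemma~\ref{lem:sos} gives $A_iB_i'\approx\nu B_i^2$, because both sides have degree at most $2\ell-2$. By Lemma~\ref{lem:conic}, applied with $B'=B_i'/\nu$, the pair $(y_j,y_j')$ factors out of $P_i^t$ up to negligible error. Doing this for every $j$ gives
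\begin{equation}\label{eq:prod}
P_i^t\approx\prod_j\big(1+\beta_{ij}(t)\,y_j+\nu\beta_{ij}(t)^2y_j'\big),\qquad\beta_{ij}(t)=[y_j]P_i^t.
\end{equation}

\noindent\emph{Step 4: The tests hold for every tilt.}
For $j\in[\ell]$, let $\tau_{ij}(t)=B^t_{ij}(0)/\nu$. Step 2 gives $\tau_{ij}(0)\approx1$. Offsets lie in $[0,X/2]$, so $\tau_{ij}(t)\in[1/2,3]$.

Apply $(*)$ to $\nu R_{\ell+j}-R_j^2$, clear denominators, and use Lemma~\ref{lem:conic}. This gives $B_{ij}^t\approx\nu\tau_{ij}(t)P_i^t$. Then apply $(*)$ to $R_0-\nu G(R_1/\nu,\dots,R_\ell/\nu,w)$, which gives
\[
B^t_{i0}\approx\nu\,G\big(\tau_{i1}(t),\dots,\tau_{i\ell}(t),w\big)\,P_i^t.
\]
The left side has nonnegative coefficients. By Lemma~\ref{lem:G}(i), the numbers $v_{ij}(t)=\beta_{ij}(t)/\tau_{ij}(t)$ satisfy $|v_{ij}(t)-1|\le\rho$ up to negligible error, and
\begin{equation}\label{eq:tilt}
\sum_j\lambda_j\big(v_{ij}(t)-1\big)\approx0\qquad\text{for each relation and }t=0,1,2.
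\end{equation}
By (E1) and (E2), the only exponents of grade $We_j$ in $\Phi$ are primes $\pi_{j,c}$. Hence $v_{ij}(0)\approx v_{ij}$, and the last sentence of the proposition follows.

\medskip
\noindent\emph{Step 5: The offsets.}
The coefficient of any one grade in $\ev_t(p_i)$ has the form $f(t)=\sum_of_oe^{to/X}$ with $f_o\ge0$. For every real $\xi$,
\begin{equation}\label{eq:var}
f(2)-2\xi f(1)+\xi^2f(0)=\sum_of_o\big(e^{o/X}-\xi\big)^2\ge0.
\end{equation}
The points $e^{o/X}$ are at least $1/X$ apart. So if~(\ref{eq:var}) is negligible, then all but a negligible part of the mass of $f$ lies at one offset, for which $e^{o/X}$ is nearest to $\xi$. We use this three times.

First take $f=\tau_{ij}$ and $\xi=\tau_{ij}(1)$. Up to negligible error, (\ref{eq:var}) equals $\tau_{ij}(2)-\tau_{ij}(1)^2$. The sum of these numbers over $i$ is negligible, by~(\ref{eq:true}) and the constant terms of~(\ref{eq:ratios}). So each of them is negligible. Thus there is an offset $o_{ij}$ such that $\tau_{ij}(t)\approx\xi_{ij}^{\,t}$, where $\xi_{ij}=e^{o_{ij}/X}$.

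Next take $f=\beta_{ij}$ and $\xi=\xi_{ij}$. Up to negligible error, (\ref{eq:var}) equals
\[
\xi_{ij}^2\big(v_{ij}(2)-2v_{ij}(1)+v_{ij}(0)\big).
\]
So these second differences are nonnegative up to negligible error. By~(\ref{eq:tilt}), their combination with the coefficients $\lambda_j$ is negligible. The $\lambda_j$ are nonnegative, and each $j$ has $\lambda_j\ge\theta$ in some relation. Hence every second difference is negligible. It follows that grade $We_j$ of $p_i$ is concentrated at the offset $o_{ij}$, and that $\beta_{ij}(t)\approx v_{ij}\xi_{ij}^{\,t}$. The exponent $We_jX+o_{ij}$ carries mass at least $1/2$ and survived Step 1. It is therefore one of the primes $\pi_{j,c}$, and we let $c_{ij}$ be its channel.

Finally, for $I\subseteq[\ell]$, let $f(t)$ be the coefficient of $\prod_{j\in I}y_j$ in $P_i^t$, and let $\xi=\prod_{j\in I}\xi_{ij}$. By~(\ref{eq:prod}), $f(t)\approx\xi^t\prod_{j\in I}v_{ij}$, so~(\ref{eq:var}) is negligible. Up to negligible error, this grade of $p_i$ is the single term $\prod_{j\in I}v_{ij}z^{\pi_{j,c_{ij}}}$.

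Every remaining grade involves some $y_j'$ or some $x_a$. By Step 2 and~(\ref{eq:prod}) with $t=0$, these grades have total mass $O(\nu)$.
\end{proof}

\subsection{Reading the Moments.}
\begin{proof}[{\bf Proof of Theorem~\ref{thm:embed}(ii)}]
Let $u_{ij}=(v_{ij}-1)/\eta$. By Proposition~\ref{prop:rigid}, these numbers satisfy the relations to within $\nu/\eta\le\zeta$. By Lemma~\ref{lem:moments}, it remains to prove~(\ref{eq:mom}).

Proposition~\ref{prop:rigid} and~(\ref{eq:log}) give
\begin{equation}\label{eq:binom}
\Big\|\sum_{i,j}\ln\big(1+v_{ij}z^{\pi_{j,c_{ij}}}\big)-\sum_{j,c}\sum_{u\in U_{j,c}}\ln\big(1+(1+\eta u)z^{\pi_{j,c}}\big)\Big\|_\kappa=O(n\nu).
\end{equation}
There are at most $X/2$ primes $\pi_{j,c}$, and each is at least $X$. So at least $M$ integers $r\in[2M]$ are divisible by none of them. Call these integers \emph{good}.

Fix $j,c$. Let $\delta_l$ be the difference inside the absolute value in~(\ref{eq:mom}), now for every $l\ge0$. If $r$ is good, only the binomials with the prime $\pi_{j,c}$ contribute to the coefficient of $z^{r\pi_{j,c}}$ in~(\ref{eq:binom}). Hence
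\[
\Big|\sum_l\binom rl\eta^l\delta_l\Big|\le O(rn\nu)\,\kappa^{-2Mk}\le\nu\Delta^{O(C_3)}.
\]
Since $|\eta^l\delta_l|\le2n(2\rho)^l$, the terms with $l\ge M$ contribute at most $2n(8\rho)^M$. So the polynomial $T(r)=\sum_{l<M}\binom rl\eta^l\delta_l$, of degree less than $M$, satisfies
\[
|T(r)|\le\beta:=\nu\Delta^{O(C_3)}+2n(8\rho)^M
\]
at $M$ good integers. Lagrange interpolation gives $|T|\le M(2M)^M\beta$ on $\{0,\dots,M\}$. The number $\eta^l\delta_l$ is the $l$-th finite difference of $T$ at $0$, so $|\eta^l\delta_l|\le(8M)^M\beta$ for $l<M$.

Take $k_0\ge64C_3$, so that $64M\le kD$. For $l\le2D$ we have $\eta^{-l}\le\Delta^{16}$, and therefore
\[
|\delta_l|\le\Delta^{16}\big(\nu\Delta^{O(C_3)}+2n\Delta^{-2C_3}\big).
\]
This is at most $\zeta$ when $C_3$, and then $C_4$, are large enough.
\end{proof}

\section{Proper Learning Lower Bound}\label{sec:lower}

An instance of \textsc{Pairing} can hold a formula whose size is nearly the number of cells in a table. The following lemma is proved in Appendix~\ref{app:lower}.

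\begin{lemma}\label{lem:sat}
There is $c_1>0$ with the following property. Let $N\ge D\ge2^{23}\log(ND)$, and let $\varphi$ be a 3-CNF formula with at most $c_1ND/\log^2(ND)$ clauses. In time $2^{O(N\log(ND))}$ one can list instances of \textsc{Pairing} with ranges $(N,D)$ such that $\varphi$ is satisfiable if and only if one of them has a solution.
\end{lemma}

Given $k\ge k_0$ and $L\ge\log^5k$, we apply Theorem~\ref{thm:embed} with
\begin{equation}\label{eq:D}
D=\Big\lfloor\frac{L}{C\log(kL)}\Big\rfloor.
\end{equation}
For $k_0$ large, we have $D\ge2$ and $2^{-L}\le(kD)^{-CD}$. Moreover $\log(ND)=\Theta(\log(kL))$ and
\begin{equation}\label{eq:size}
ND=\Theta\Big(\frac{kL^2}{\log k\,\log^2(kL)}\Big),\qquad\frac{ND}{\log^2(ND)}=\Theta\big(s(k,L)\big).
\end{equation}

\begin{proof}[{\bf Proof of Theorems~\ref{thm:learn} and~\ref{thm:decide}}]
Let $\varphi$ have $m$ clauses, with $m$ large. Choose the least $L$ for which, with $k=k(L)$, we have $m\le c_1ND/\log^2(ND)$. By admissibility, increasing $L$ by one increases $s(k(L),L)$ by at most a constant factor. So $s(k,L)=O(m)$ with an absolute implied constant, and $k,L\le\poly(m)$.

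Admissibility also gives $\log(ND)=O(L^{1/5})$ and $D=\Omega(L^{4/5})$. Hence Lemma~\ref{lem:sat} applies, and
\[
N\log(ND)=O\big(m\log^3(ND)/D\big)=o(m).
\]
Suppose that a learner as in Theorem~\ref{thm:learn} exists. For each of the $2^{o(m)}$ instances listed by the lemma, do the following.
\begin{enumerate}
\item Compute the polynomial $F$ of Theorem~\ref{thm:embed}. If it has a negative coefficient, discard the instance.
\item Run the learner with parameters $n,k,2^{-L}$, giving it $F$ and samples from $F$. Stop it if it exceeds its time bound.
\item If it returns $n$ $k$-IRVs, compute their product exactly. Accept $\varphi$ if the product is within total variation distance $2^{-L}$ of $F$.
\end{enumerate}
If no instance leads to acceptance, reject. Since $F$ is explicit, the samples can be generated with total statistical error $1/100$ at polynomial overhead.

If we accept, then $\varphi$ is satisfiable by Theorem~\ref{thm:embed}(ii). If $\varphi$ is satisfiable, then some $F$ lies in $\cS_{n,k}$ by Theorem~\ref{thm:embed}(i), and we accept with probability at least $2/3$. The running time is $2^{o(m)+O(cm)}$. For small $c$ this contradicts the randomized ETH.

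For Theorem~\ref{thm:decide}, replace Steps 2 and 3 by a call to the decision algorithm. By Theorem~\ref{thm:embed}, every $F$ that reaches this call satisfies the promise.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:distinct}(i)}]
Take $D$ as in~(\ref{eq:D}), and let $n=ND\le kL^2$. Consider the $n$ pairs
\[
\big((\alpha,1,1,1,1),\ (\beta,1,1,1,1)\big),\qquad\alpha\in[N],\ \beta\in[D].
\]
They form a solution of an instance with $T_1=[N]\times[D]$, so the corresponding $F$ lies in $\cS_{n,k}$. Every solution of this instance has $n$ distinct pairs. By Theorem~\ref{thm:embed}(ii), the $n$ summands of any $\eps$-approximation are distinct. The bound follows from~(\ref{eq:size}).
\end{proof}

Part (ii) of Theorem~\ref{thm:distinct} is proved in Appendix~\ref{app:lower}.

\section{Conclusions and Open Problems}\label{sec:concl}

For $k\ge k_0$ and $\log(1/\eps)\ge\log^5k$, and under the randomized ETH, the time needed to learn $k$-SIIRVs properly agrees with the size of an $\eps$-cover, up to logarithmic factors in the exponent. The saving found for PBDs in~\cite{DKS16b} therefore does not extend to large supports. It would be interesting to find the least $k$ at which it fails.

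Our proof uses both the bound on the degree of each summand and the bound on their number. Does the problem become easier if the hypothesis may have more summands, or summands supported on $\{0,\dots,2k\}$?

The construction also relies on the fact that a $k$-SIIRV can be regrouped into summands in a way that its roots do not reveal. The generating polynomial of a Poisson multinomial distribution factors uniquely into its summands, so our method does not apply to that family.

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:structure}}\label{app:elem}

Order monomials by degree and then lexicographically. This order respects multiplication. So if $\mu'\mu''\preceq\mu^2$ and $(\mu',\mu'')\ne(\mu,\mu)$, then one of $\mu',\mu''$ precedes $\mu$.

\subsection{Proof of Lemma~\ref{lem:sos}.}
We use induction on the monomial $\mu$, of degree at most $m$. The coefficient of $\mu^2$ in $\sum_iY_i^2$ equals $\sum_i([\mu]Y_i)^2$ plus $O(n)$ cross terms. Each cross term is the product of a moderate coefficient and a coefficient at a monomial preceding $\mu$. The latter is negligible by induction. Hence $\sum_i([\mu]Y_i)^2$ is negligible, and so is each $[\mu]Y_i$. \qed

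\subsection{Proof of Lemma~\ref{lem:conic}.}
Put $Y=B-\beta A$ and $Y'=B'-2\beta B+\beta^2A$. Both are multilinear, $Y(0)=0$, and
\[
Y^2-AY'=B^2-AB'\approx0.
\]
Let $\mu\ne1$, and suppose that the coefficients of $Y$ preceding $\mu$ are negligible. Then the coefficients of $Y^2$ preceding $\mu^2$ are negligible. The same follows for $AY'$, and then for $Y'=A^{-1}(AY')$. Therefore
\[
([\mu]Y)^2\approx[\mu^2]Y^2\approx[\mu^2](AY')\approx[\mu^2]Y'=0,
\]
where the last equality holds because $Y'$ is multilinear. By induction, $Y\approx0$. Then $AY'\approx0$, so $Y'\approx0$. These two statements give the lemma. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:sat}.}
Let
\[
h_1=\Big\lfloor\log\frac{N}{2^{21}\log(ND)}\Big\rfloor,\qquad h_2=\Big\lfloor\log\frac{D}{2\log(ND)}\Big\rfloor,\qquad\Lambda=2(h_1+h_2).
\]
Then $2^{20}\Lambda2^{h_1}\le N$ and $\Lambda2^{h_2}\le D$. The cube $\Omega=\{0,1\}^{h_1}\times\{0,1\}^{h_2}$ has size at least a constant times $ND/\log^2(ND)$. For small $c_1$ it has at least six points per clause. By repeating literals, we may assume that each clause has exactly three.

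\medskip
\noindent\emph{Placing the formula on the cube.}
To each occurrence of a variable, assign its own pair of points of $\Omega$ that differ in the first bit. Call one the variable end and the other the clause end. Let $\pi$ be a permutation of $\Omega$ that cycles through the variable ends of each variable, cycles through the three clause ends of each clause in order, and fixes the unused points.

Each point $u$ has bits $\mathrm{out}(u)$ and $\mathrm{val}(u)$, and we put $\mathrm{in}(u)=\mathrm{out}(\pi^{-1}(u))$. Points that differ only in the first bit share the bit $\mathrm{val}$. At a variable end we require $\mathrm{in}=\mathrm{out}=\mathrm{val}$. At a clause end, let $\mathrm{lit}$ be $\mathrm{val}$ or its negation, according to the sign of the occurrence. At the three ends of a clause we require, in order,
\[
\mathrm{out}=\mathrm{lit},\qquad\mathrm{out}=\mathrm{in}\vee\mathrm{lit},\qquad\mathrm{in}\vee\mathrm{lit}=1.
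\]
These conditions can be met exactly when $\varphi$ is satisfiable.

\medskip
\noindent\emph{Routing.}
By Bene\v{s}'s theorem~\cite{Ben65}, $\pi$ is a composition of $\Lambda-1$ permutations, computable in time $\poly(|\Omega|)$. The $\lambda$-th of them exchanges some of the pairs of points that differ in bit $i_\lambda$. Here $i_1,\dots,i_{\Lambda-1}$ is the sequence $1,2,\dots,h_1+h_2,\dots,2,1$. Put $i_0=1$.

Form a multigraph on $\Z_\Lambda\times\Omega$ from four perfect matchings. Colour $1$ joins $(2r,u)$ to $(2r+1,u)$. Colour $2$ joins $(2r-1,u)$ to $(2r,u)$. Colours $3$ and $4$ both join $(\lambda,u)$ to the vertex obtained by flipping bit $i_\lambda$ of $u$. Each edge carries one bit.

At $(0,u)$ we impose the condition above. The bit $\mathrm{out}$ is on the edge to layer $1$, the bit $\mathrm{in}$ is on the edge from layer $\Lambda-1$, and $\mathrm{val}$ is on the edge of colour $3$.

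In a layer $\lambda\ge1$, a vertex whose pair is not exchanged copies the bit from the previous layer to the next layer. In an exchanged pair, one vertex copies its incoming bit to colour $3$, and copies colour $4$ to the next layer. The other vertex does the same with the two colours interchanged. Thus the bit that leaves $(0,u)$ arrives at $(0,\pi(u))$.

Finally, negate the bit at one endpoint of each edge. We obtain a set $\Sigma_\xi\subseteq\{0,1\}^4$ for each vertex $\xi$. The formula is satisfiable exactly when one can choose states $\sigma(\xi)\in\Sigma_\xi$ so that the two ends of every edge of colour $j$ have opposite bits $\sigma_j$.

\medskip
\noindent\emph{The tables.}
A vertex $\xi=(\lambda,u_1,u_2)$ has the left name $\xi'=(\lambda,u_1)$ and the right name $\xi''=(\lambda,u_2)$. The matching of colour $j$ induces an involution on left names and an involution on right names. Write $[\cdot]_j$ for orbits under these involutions. The pair $([\xi']_j,[\xi'']_j)$ identifies the edge of colour $j$ at $\xi$.

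A \emph{left vector} is a tuple
\[
\big((\xi',\Sigma),\ ([\xi']_1,\sigma_1),\dots,([\xi']_4,\sigma_4)\big)\qquad\text{with }\sigma\in\Sigma\subseteq\{0,1\}^4.
\]
A \emph{right vector} is a tuple $(\xi'',[\xi'']_1,\dots,[\xi'']_4)$. There are at most $2^{20}\Lambda2^{h_1}\le N$ left vectors and at most $D$ right vectors. We can therefore number their entries by $[N]$ and $[D]$.

Let $n=\Lambda|\Omega|\le ND$. Let $\cB$ contain the right vector of each vertex. Let $T_1$ contain $((\xi',\Sigma_\xi),\xi'')$ for each vertex $\xi$. For $j\in[4]$, let $T_{j+1}$ contain, for each edge of colour $j$, the two entries
\[
\big(([\xi']_j,0),[\xi'']_j\big)\qquad\text{and}\qquad\big(([\xi']_j,1),[\xi'']_j\big),
\]
where $\xi$ is either endpoint. List one instance for every multiset $\cA$ of $n$ left vectors. There are at most $(n+1)^N$ instances.

A valid choice of states gives a solution of the instance whose $\cA$ consists of the corresponding left vectors. Conversely, take a solution of any listed instance. By $T_1$, it has exactly one pair for each vertex $\xi$, and this pair carries a state in $\Sigma_\xi$. By $T_{j+1}$, the two ends of every edge of colour $j$ carry opposite bits. So $\varphi$ is satisfiable. \qed

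\subsection{Proof of Theorem~\ref{thm:distinct}(ii).}
Let $\eps'=\eps/(2n^2)$. Suppose that the current sum has $m$ distinct summands, where $m$ exceeds a large constant times $k\log^2(1/\eps')$. Then $\binom m{\lfloor m/2\rfloor}$ exceeds the size of the $\eps'$-cover of $\cS_{\lfloor m/2\rfloor,k}$ given by~(\ref{eq:cover}). So there are two different sets $I,I'$, each of $\lfloor m/2\rfloor$ distinct summands, whose products are within distance $2\eps'$.

Replace one copy of each member of $I$ by one copy of each member of $I'$. This preserves the order and moves the distribution by at most $2\eps'$. Repeat until some member of $I\setminus I'$ has no copies left, which takes at most $n$ replacements. The number of distinct summands has then decreased.

After at most $n$ such rounds, $O(k\log^2(n/\eps))$ distinct summands remain. The total error is at most $2n^2\eps'=\eps$. \qed

\end{document}
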